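# Confounder Selection with One Primary Adjustment Set per Question

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative graph expansion of Guo and Zhao selects confounders by questioning a user who never has to write down the causal graph. Their completeness theorem assumes that the user lists every minimal primary adjustment set at every step, and it does not bound the number of steps. Both the lists and the number of steps can be exponential, even when the minimal sufficient adjustment set is unique. We give a procedure in which the user supplies one arbitrary primary adjustment set per question, avoiding some of the variables already named. It determines exactly the minimal sufficient adjustment sets. If the answers contain no redundant variables, it asks at most $13(n+1)^2$ questions in total, where $n$ is the number of eligible covariates that are ancestors of the treatment or the outcome. The quadratic order is optimal, even for randomized procedures that receive complete lists. The same procedure needs only a near-linear number of questions on graphs with small districts, small in-degrees and logarithmic depth. The results extend to several treatments and outcomes.

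## 1. Introduction

Suppose that the effect of a treatment $X$ on an outcome $Y$ is to be estimated from observational data by covariate adjustment. The investigator must choose a set $S$ within whose strata the treatment is independent of the potential outcomes. Given a causal graph, the back-door criterion (Pearl, 1993) decides whether $S$ is adequate. The minimal adequate sets can then be listed with polynomial delay (Textor and Liśkiewicz, 2011; van der Zander, Liśkiewicz and Textor, 2019).

When a study is being designed, there may be no graph, nor even a list of candidate covariates. Guo and Zhao (2026) address this situation through an interview. The user is shown two variables and is asked for *primary adjustment sets*, which block the collider-free confounding paths between them. Each proposed set opens a branch of a search. Their main result (Theorem 4) has two parts. If the proposals are primary, all the sets returned are sufficient. If, in addition, each reply contains *all* minimal primary adjustment sets, then every minimal sufficient adjustment set is among those returned.

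The second hypothesis is demanding. There are graphs with $n$ covariates and a single minimal sufficient adjustment set, of size two, for which the first reply must contain more than $3^{(n-2)/3}$ sets. Each of these sets triggers another question (Proposition 1). We show that completeness can be had with one set per reply and quadratically many replies.

### 1.1. Overview of the procedure

Our questions ask for a single primary adjustment set, subject to a *veto*: certain variables that have already been named are to be treated as unmeasurable. A user who can produce the complete lists of Guo and Zhao can answer such a question by picking an entry. Our hypothesis is therefore weaker than theirs.

The procedure keeps one working graph and never branches. When the user proposes a set, the procedure vetoes it and asks again. If the user runs out of proposals, some confounding path runs entirely through vetoed variables. Further yes/no questions then locate an edge of the true graph, which is added to the working graph. The procedure stops when, for each district of the working graph, the district and its parents block a short list of possible confounding relations.

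Theorem 1 strengthens the theorem of Guo and Zhao as follows. The bound in the last row is for answers without redundant variables; the theorem also covers arbitrary answers.

| | Guo and Zhao, Theorem 4 | Theorem 1 |
|---|---|---|
| Reply needed for completeness | all minimal primary sets | any one primary set that respects the veto |
| Sets obtained | all minimal sufficient sets, possibly with others | exactly the minimal sufficient sets |
| Number of questions | exponential in the worst case | at most $13(n+1)^2$ |

The bound covers the whole interview, even if there are exponentially many minimal sufficient sets. They are returned as the minimal separators of one undirected graph.

Several other methods are related. The disjunctive cause criterion (VanderWeele and Shpitser, 2011) needs little structural knowledge, but it starts from a list of covariates that is assumed to contain a sufficient set. Teh, Sadeghi and Soo (2026) select adjustment sets under inclusion and exclusion constraints in a given graph. Liu et al. (2026) select covariates locally from data. Query complexity has been studied for structure learning from directed-path queries (Bello and Honorio, 2018) and from independence tests (Franquesa Monés, Zhang and Uhler, 2026).

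The reduction of adjustment to separation in an undirected graph is classical (Tian, Paz and Pearl, 1998; Textor and Liśkiewicz, 2011). With a list of the relevant variables and an m-separation oracle, that graph could be read off pair by pair. Here there is no such list, and the user judges only paths without colliders.

### 1.2. Other contributions and organization of this paper

First, we prove that $n^2/4$ questions can be necessary merely to decide whether a sufficient adjustment set exists (Theorem 2). This holds even if the covariates are known in advance and all replies are complete lists.

Second, the procedure adapts to sparsity. If each district together with its parents has at most $b$ vertices and directed paths have at most $h$ edges, it asks $O(nbh\log n)$ questions. A lower bound of order $nb$ holds with $h\le\log_2 n$.

Third, we identify the role of the veto. With single answers and no veto, existence can still be decided in $\binom{n+2}{2}$ questions, but no procedure finds all minimal sufficient sets (Proposition 2).

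Finally, we extend the procedure to several treatments and outcomes (Corollary 1), a problem raised in Section 7 of Guo and Zhao (2026).

Section 2 fixes notation and Section 3 defines the questions. Section 4 shows how to recover edges from the answers. Section 5 contains the procedure and the main results. An example and a discussion follow in Sections 6 and 7. The two propositions are proved in the Appendix.

## 2. Preliminaries

### 2.1. Basic graphical concepts

We work with finite acyclic directed mixed graphs (ADMGs), in which two vertices may be joined by both a directed and a bidirected edge. Paths do not repeat vertices. An interior vertex of a path is a *collider* if both adjacent edges have an arrowhead at it. A path is *open* given $S$ if none of its non-colliders is in $S$ and each of its colliders is in $S$ or is an ancestor of a member of $S$. Otherwise $S$ *blocks* the path. Two vertices are *m-separated* by $S$ if all paths between them are blocked.

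Following Guo and Zhao, we call a path *confounding* if it has arrowheads at both endpoints. A *confounding arc* is a confounding path without colliders. It consists of two directed paths that lead to its endpoints and start from a common vertex or from the two ends of a bidirected edge. Thus every interior vertex is an ancestor of an endpoint, and $S$ blocks the arc exactly when it contains an interior vertex.

A *district* is a connected component of the bidirected part of the graph. The *blanket* of a district $D$ is $\mathrm{bl}(D)=D\cup\mathrm{pa}(D)$, and $\mathrm{bl}(v)$ is the blanket of the district containing $v$. The *augmented graph* is the undirected graph that joins two vertices when they lie in a common blanket. Equivalently, it joins them when some path between them has only colliders in its interior. The augmented graph of a subgraph is a subgraph of the augmented graph.

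### 2.2. Marginalization and separation

For a vertex set $K$, the marginal graph $\mathcal G(K)$ contains $u\to v$ if $\mathcal G$ has a directed path from $u$ to $v$ with no interior vertex in $K$. It contains $u\leftrightarrow v$ if $\mathcal G$ has a confounding arc between them with no interior vertex in $K$. We use two known results.

**(F1)** (Guo and Zhao, 2026, Theorem 2.) Let $A,B\in K$ be distinct and let $S\subseteq K\setminus\{A,B\}$. There is an open path from $A$ to $B$ given $S$ in $\mathcal G$ if and only if there is one in $\mathcal G(K)$. The same is true separately for directed paths, confounding arcs and confounding paths.

**(F2)** (Richardson, 2003.) A set $S$ m-separates $A$ and $B$ if and only if it separates them in the augmented graph of the subgraph induced by $\{A,B\}\cup S$ and their ancestors.

### 2.3. Sufficient adjustment sets

Let $\mathcal G_0$ be the unknown causal ADMG. Let $O$ be the set of *eligible* covariates: the observable vertices, other than $X$ and $Y$, that are descendants of neither. The set $O$ is also unknown. A set $S\subseteq O$ is *sufficient* if it blocks all confounding paths between $X$ and $Y$, and it is *minimal* if no proper subset is sufficient. When $X$ is an ancestor of $Y$, sufficiency is the back-door criterion (Guo and Zhao, 2026, Theorem 1).

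From now on, $\mathcal G$ denotes $\mathcal G_0(O\cup\{X,Y\})$ with any directed edge between $X$ and $Y$ deleted. Then $X$ and $Y$ have no children in $\mathcal G$. Hence every path between them is confounding, and neither is interior to a confounding arc. By (F1):

- $S\subseteq O$ is sufficient if and only if it m-separates $X$ and $Y$ in $\mathcal G$;
- $S\subseteq O\setminus\{A,B\}$ blocks all confounding arcs between $A$ and $B$ in $\mathcal G$ if and only if $(S\cup\{X,Y\})\setminus\{A,B\}$ does so in $\mathcal G_0$.

Let $\mathcal G_{\rm an}$ be the subgraph of $\mathcal G$ induced by $X$, $Y$ and their ancestors. We write $n$ for the number of its vertices other than $X$ and $Y$, $b$ for the size of its largest blanket, and $h$ for the largest number of edges on one of its directed paths. The procedure is not told these numbers.

## 3. Primary adjustment sets under a veto

For distinct vertices $A,B$ and $S\subseteq O\setminus\{A,B\}$, call a set $C\subseteq O\setminus(S\cup\{A,B\})$ *primary for $A,B$ relative to $S$* if $S\cup C$ blocks every confounding arc between $A$ and $B$ in $\mathcal G$.

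**Definition 1.** Let $S$ and $F$ be disjoint subsets of $O\setminus\{A,B\}$. To the question $\mathrm{Ask}(A,B;S,F)$, the user replies with one primary set for $A,B$ relative to $S$ that is disjoint from the *veto* $F$. If there is no such set, the reply is NONE. A question may mention only $X$, $Y$ and covariates that the user has already named.

The user may choose among the admissible replies in any way, including adversarially. We say that the answers are *minimal* if no set returned has a proper subset that is primary.

Write $\mathrm{Link}(A,B;F)$ for the statement that some confounding arc between $A$ and $B$ has all its interior vertices in $F$. The largest candidate reply is $O\setminus(S\cup F\cup\{A,B\})$, so

$$
\mathrm{Ask}(A,B;S,F)=\text{NONE}\iff \mathrm{Link}(A,B;F). \tag{1}
$$

Thus one question evaluates $\mathrm{Link}$, and for this purpose the user only has to say whether a set exists. The statement is monotone in $F$. Also, $\mathrm{Link}(A,B;\emptyset)$ means that $A\leftrightarrow B$ is an edge of $\mathcal G$.

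Every primary set contains a minimal one. The list of all minimal primary sets therefore supplies a minimal answer for any veto.

**Remark 1.** Read literally, the definition of Guo and Zhao excludes descendants of $A$ and $B$ from a primary set. We exclude descendants of $X$ and $Y$ instead, and we let $X$ and $Y$ block arcs. Some such reading is needed for their completeness statement too. Take the graph with edges

$$Z\to X,\quad Z\leftrightarrow X,\quad Z\to Y,\quad Z\to M,\quad Z\leftrightarrow M,\quad M\to Y.$$

Here $\{Z,M\}$ is minimal sufficient. The only minimal primary set for $X,Y$ is $\{Z\}$, and the pair $X,Z$ has none. The arc $Z\leftrightarrow M\to Y$ can be blocked only by $M$, a child of $Z$. Under the literal definition, a user who lists just the minimal primary sets never names $M$. All our comparisons use the reading adopted above.

The next two results explain our choice of question. Complete lists can be too long, while single answers without a veto can reveal too little.

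**Proposition 1.** *For each $t\ge1$ there is a graph with $n=3t+2$ that has exactly one minimal sufficient adjustment set, of size two, and $3^t+1$ minimal primary sets for $X,Y$. When given complete lists and run to termination, Algorithm 1 of Guo and Zhao asks more than $3^t$ questions, whatever its priorities and its rule for selecting edges.*

**Proposition 2.** *Suppose that the answers are minimal and that only empty vetoes are allowed.*

1. *With at most $\binom{n+2}{2}$ questions, one can find a sufficient adjustment set or establish that there is none.*
2. *No procedure finds all minimal sufficient adjustment sets for every graph and every such user.*

## 4. Recovering edges from confounding arcs

### 4.1. Finding a new edge

By (1), the reply NONE tells us that an arc runs through $F$. It does not say which vertices the arc uses, or in what order. The following routine nevertheless extracts an edge with an arrowhead at $B$.

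**Algorithm 1:** $\mathrm{FindEdge}(A,B,F)$, called only when $\mathrm{Link}(A,B;F)$ holds.

1. Find an inclusion-minimal $F_0\subseteq F$ with $\mathrm{Link}(A,B;F_0)$. If $F_0=\emptyset$, return $A\leftrightarrow B$.
2. If $\mathrm{Link}(z,B;\emptyset)$ holds for some $z\in F_0$, return $z\leftrightarrow B$.
3. Let $P=\{z\in F_0:\text{ not }\mathrm{Link}(z,B;F_0\setminus\{z\})\}$. If $P=\{z\}$, return $z\to B$.
4. Let $Q=\{z\in P:\mathrm{Link}(A,z;F_0\setminus\{z\})\}$.
5. While $|Q|>1$, choose distinct $c,f\in Q$. If $\mathrm{Link}(A,c;F_0\setminus\{c,f\})$ holds, delete $c$ from $Q$. Otherwise delete $f$.
6. Return $z\to B$, where $Q=\{z\}$.

Step 1 uses a standard halving method; compare Junker (2004). If $F$ is empty, there is nothing to do. Otherwise, place its elements at the leaves of a balanced binary tree. Starting from $F_0=F$, traverse the tree depth first. At a node with leaf set $E$, test $\mathrm{Link}(A,B;F_0\setminus E)$. If it holds, delete $E$ from $F_0$. If not, visit the children of the node, if it has any.

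**Lemma 1.** *Let $A,B$ be vertices of $\mathcal G_{\rm an}$. Algorithm 1 returns an edge of $\mathcal G_{\rm an}$. This edge is either $A\leftrightarrow B$, or $z\leftrightarrow B$ or $z\to B$ with $z\in F$. The number of questions is at most $6|F|$, and it is also $O\big((h+1)\log(|F|+2)\big)$.*

*Proof.* Step 1 preserves $\mathrm{Link}(A,B;F_0)$. Each surviving element could not be deleted from a superset of the final $F_0$, so the final set is minimal by monotonicity. Hence some confounding arc $\pi$, with vertices $A,v_1,\dots,v_m,B$, has interior exactly $F_0$. In particular, $F_0$ lies in $\mathcal G_{\rm an}$ and $m\le2h$. Any edge returned in step 1 or 2 is correct.

Suppose that step 3 is reached. No member of $F_0$ has a bidirected edge to $B$, so $\pi$ ends with $v_m\to B$. Minimality gives the following property.

> $(*)$ Suppose that a collider-free path starts with an arrowhead at $A$, has all its other vertices in $F_0$, and ends at a parent of $B$. Then it visits every vertex of $F_0$.

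Indeed, appending the directed edge to $B$ turns such a path into a confounding arc.

Applying $(*)$ to the initial segments of $\pi$ shows that $v_m$ is the only parent of $B$ in $F_0$. A confounding arc between $v_m$ and $B$ through $F_0\setminus\{v_m\}$ would need either another parent of $B$ in $F_0$ or a bidirected edge from $F_0$ to $B$. Therefore $v_m\in P$.

If the edge of $\pi$ preceding $v_m$ has a tail at $v_m$, then $\pi$ is

$$A\leftarrow v_1\leftarrow\cdots\leftarrow v_m\to B.$$

For each $i<m$, its segment from $v_i$ to $B$ is a confounding arc. Thus $P=\{v_m\}$, and step 3 returns the correct edge.

Otherwise the segment from $A$ to $v_m$ is a confounding arc. Then either step 3 returns $v_m\to B$, or step 4 puts $v_m$ in $Q$. We check that step 5 never deletes it.

- If $c=v_m$, the test fails by $(*)$, because the arc in question would omit $f$. So $f$ is deleted.
- If $f=v_m$, take a confounding arc from $A$ to $c$ through $F_0\setminus\{c\}$, which exists because $c\in Q$. If it visited $v_m$, its initial segment ending at $v_m$ would omit $c$, contrary to $(*)$. So the test succeeds and $c$ is deleted.

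Hence step 6 returns $v_m\to B$.

It remains to count questions when $F\neq\emptyset$. The tree in step 1 has $2|F|-1$ nodes. By monotonicity, every node at which deletion fails contains an element of the final $F_0$. Step 1 therefore asks at most

$$\min\{2|F|-1,\;1+2m\lceil\log_2|F|\rceil\}$$

questions. Steps 2–5 ask at most $4m$. Both bounds follow from $m\le\min\{|F|,2h\}$. ∎

### 4.2. Inspecting a pair of known vertices

The procedure maintains a working graph $\widehat{\mathcal G}$, which is a subgraph of $\mathcal G_{\rm an}$ with vertex set $K\supseteq\{X,Y\}$. To *record* an edge is to add it to $\widehat{\mathcal G}$. Edges are never removed. We write $\widehat{\mathrm{bl}}$ for blankets in $\widehat{\mathcal G}$.

Each $u\in K\setminus\{X,Y\}$ has an *anchor* $a(u)$. This is a vertex that entered $K$ before $u$ and for which $u\to a(u)$ or $u\leftrightarrow a(u)$ is recorded. The anchor lets us test for other edges at $u$ cheaply.

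For an ordered pair of distinct $u,v\in K$, the routine $\mathrm{Inspect}(u,v)$ performs the first applicable action in this list, if any.

1. If $\mathrm{Link}(u,v;\emptyset)$ holds, record $u\leftrightarrow v$.
2. If $u\in\{X,Y\}$ or $a(u)=v$, do nothing.
3. If $\mathrm{Link}(a(u),v;\emptyset)$ holds, record $a(u)\leftrightarrow v$.
4. If $\mathrm{Link}(a(u),v;\{u\})$ holds, record $u\to v$.

**Lemma 2.** *$\mathrm{Inspect}(u,v)$ asks at most three questions and records only edges of $\mathcal G$. At all later times:*

1. *if $u\leftrightarrow v$ is in $\mathcal G$, it is recorded;*
2. *if $u\leftrightarrow v$ or $u\to v$ is in $\mathcal G$, then $u\in\widehat{\mathrm{bl}}(v)$.*

*Proof.* The edges recorded in actions 1 and 3 are correct. An arc detected in action 4 has interior exactly $\{u\}$, because action 3 did not apply. Its last edge is $u\to v$, because action 1 did not apply.

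Action 1 gives both claims for bidirected edges. Suppose that $u\to v$ is in $\mathcal G$ and $u\leftrightarrow v$ is not. Then $u\notin\{X,Y\}$. If action 2 or 3 applies, $a(u)$ and $v$ lie in the same district of $\widehat{\mathcal G}$, and $u$ is in its blanket by the anchor edge. Otherwise the anchor edge and $u\to v$ form a confounding arc between $a(u)$ and $v$, so action 4 records $u\to v$. ∎

## 5. Graph expansion without branching

### 5.1. The algorithm

For $B\in K$ with district $D$ in $\widehat{\mathcal G}$, define the *boundary*

$$\partial(B)=\big(\widehat{\mathrm{bl}}(D)\cup\{X,Y\}\big)\setminus D.$$

The algorithm looks for confounding between each vertex and its boundary. Growing a blanket until it screens off the other variables is familiar from Markov blanket discovery (Margaritis and Thrun, 1999). Here the anchors allow the screening to be checked with confounding arcs alone.

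**Algorithm 2: Confounder selection with single answers.**

1. Let $\widehat{\mathcal G}$ be the edgeless graph on $K=\{X,Y\}$, and let $W=\emptyset$. No pair is yet cleared or inspected.
2. While there is an uncleared ordered pair $(A,B)$ with $B\in K$ and $A\in\partial(B)$, choose one and put
$$S=\widehat{\mathrm{bl}}(B)\setminus\{A,B,X,Y\},\qquad F=W\setminus(S\cup\{A,B\}).$$
Pose $\mathrm{Ask}(A,B;S,F)$.
   - (a) If the reply is $\emptyset$, mark $(A,B)$ as *cleared*.
   - (b) If the reply is a nonempty set, add its members to $W$.
   - (c) If the reply is NONE, run $\mathrm{FindEdge}(A,B,F)$ and record its output. If this edge has an endpoint $z\notin K$, add $z$ to $K$ with $a(z)=B$. Let $q$ be the number of questions used by this call. Inspect $q$ ordered pairs of $K$ that have not yet been inspected, or all remaining pairs if there are fewer than $q$.
3. Return the augmented graph $H$ of $\widehat{\mathcal G}$.

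The set $W$ holds the covariates named in step 2(b). Let $N$ be its final size. A reply in that step is disjoint from $W$, so each of these covariates is supplied only once. Every other question can be answered without naming a variable.

Lemmas 1 and 2 show inductively that $\widehat{\mathcal G}$ is a subgraph of $\mathcal G_{\rm an}$ and that $K\setminus\{X,Y\}\subseteq W$. The edge found in step 2(c) is new, because $A$ is outside the district of $B$ and $F$ is disjoint from $\widehat{\mathrm{bl}}(B)$. Each iteration therefore clears a pair, enlarges $W$ or records an edge, and the algorithm terminates.

The final working graph may omit both vertices and edges of $\mathcal G_{\rm an}$. The next lemma shows that its blankets are nevertheless those of the marginal graph.

**Lemma 3.** *At termination, $\widehat{\mathcal G}$ and $\mathcal G(K)$ have the same districts and the same blankets. In particular, $H$ is the augmented graph of $\mathcal G(K)$.*

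*Proof.* All paths in this proof are in $\mathcal G(K)$, which contains $\widehat{\mathcal G}$. Fix a district $D$ of $\widehat{\mathcal G}$. Let $\partial$ be the common boundary of its members, and put $J=K\setminus(D\cup\partial)$.

Every pair $(A,B)\in\partial\times D$ has been cleared. Since blankets only grow, the set $S$ that cleared it lies in the final $\widehat{\mathrm{bl}}(D)$, which is disjoint from $J$. By (F1),

$$
\text{no confounding arc between }\partial\text{ and }D\text{ has its interior contained in }J. \tag{2}
$$

Let $U$ consist of $D$ and the vertices of $J$ that have a directed path to $D$ with interior in $J$. Define $R$ in the same way, with $\partial$ in place of $D$. Every vertex of $J$ is an ancestor of $X$ or $Y$, and $X,Y\notin J$. Hence $U\cup R=K$.

The sets $U$ and $R$ are disjoint. A common vertex would lie in $J$ and would have directed paths through $J$ to both $D$ and $\partial$. Take the last vertex of the first path that also lies on the second. The two remaining segments form an arc that contradicts (2).

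No bidirected edge joins $U$ and $R$ either. The ends of such an edge have directed paths, possibly of length zero, to $D$ within $U$ and to $\partial$ within $R$. These paths are disjoint, and together with the edge they contradict (2).

We claim that $U=D$. If not, let $u$ be the member of $U\cap J$ that entered $K$ first. Its anchor is not in $U\cap J$, by the choice of $u$. Nor is it in $D$, since then $u$ would belong to $\widehat{\mathrm{bl}}(D)$. So $a(u)\in R$. If $u\to a(u)$, then $u\in R$. If $u\leftrightarrow a(u)$, a bidirected edge joins $U$ and $R$. Both are impossible, which proves the claim.

Thus $R=K\setminus D$, and no bidirected edge leaves $D$. So $D$ is a district of $\mathcal G(K)$. A parent of $D$ cannot lie in $J$, since it would then be in $U$. It cannot be $X$ or $Y$, since they have no children. It therefore lies in $\widehat{\mathrm{bl}}(D)$. ∎

### 5.2. Soundness, completeness and cost

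A *separator* of $H$ is a subset of $K\setminus\{X,Y\}$ that meets every path between $X$ and $Y$ in $H$.

**Theorem 1** (Soundness and completeness with single answers). *For every ADMG and every user who answers as in Definition 1, Algorithm 2 has the following properties.*

1. *Every separator of $H$ is a sufficient adjustment set.*
2. *If $S\subseteq O$ is sufficient, then $S\cap K$ is a separator of $H$. The minimal sufficient adjustment sets are exactly the minimal separators of $H$. No sufficient set exists if and only if $X$ and $Y$ are adjacent in $H$.*
3. *The running time is polynomial in $N$. The number of questions is at most $13(n+1)(N+1)$. For $n\ge1$, it is also at most $N+O\big(nbh\log(N+2)\big)$.*
4. *If the answers are minimal, then $N\le n$. The number of questions is then at most $13(n+1)^2$ and, for $n\geq2$, is*
$$O\big(\min\{n^2,\;nbh\log n\}\big).$$

The second statement concerns all of $O$, including covariates that the user has not mentioned. It implies that the interview brings out every variable that belongs to some minimal sufficient set, however the replies are chosen.

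*Proof.* **Statement 1.** Every vertex of $\mathcal G(K)$ is $X$, $Y$ or an ancestor of one of them. By Lemma 3 and (F2), a separator of $H$ m-separates $X$ and $Y$ in $\mathcal G(K)$. By (F1), it does so in $\mathcal G$.

**Statement 2.** The subgraph of $\mathcal G$ induced by $\{X,Y\}\cup S$ and their ancestors contains $\widehat{\mathcal G}$. Its augmented graph therefore contains $H$. If $S$ is sufficient, (F2) shows that $S\cap K$ is a separator of $H$.

By statement 1, $S\cap K$ is then sufficient, so every minimal sufficient set lies in $K$. Among subsets of $K\setminus\{X,Y\}$, sufficient sets and separators coincide. Their minimal members therefore coincide too. Finally, a separator exists exactly when $X$ and $Y$ are not adjacent.

**Statement 3.** Put $k=|K|-2\le\min\{n,N\}$ and $p=(k+2)(k+1)$. Let $c$ be the number of cleared pairs and $e$ the number of calls to FindEdge. Let $T$ be the total number of questions asked in those calls, and let $I$ be the number of inspections. The total number of questions is at most

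$$
N+c+e+T+3I,\qquad\text{where } I\le\min\{T,p\}. \tag{3}
$$

We have $c\le p$. Also $e\le p$, since each call finds a new edge and each unordered pair carries at most two edges.

To bound $T$, call a use of FindEdge *paid* if it is followed by the full number $q$ of inspections. The paid calls together ask at most $I\le p$ questions.

After an unpaid call and its inspections, every ordered pair in the current $K$ has been inspected. Consider the next call, if there is one. By Lemma 2 it cannot return $A\leftrightarrow B$, because $A$ is outside the district of $B$. Nor can it return an edge to $B$ from a vertex of $K\cap F$, because $F$ is disjoint from $\widehat{\mathrm{bl}}(B)$. It must therefore add a vertex to $K$. So there are at most $k+1$ unpaid calls, and Lemma 1 gives

$$T\le p+6N(k+1).$$

Using $k\le N$, we can now bound (3) by

$$N+6(k+1)(k+2+N)\le 13(k+1)(N+1)\le 13(n+1)(N+1).$$

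For the other bound, note that $\widehat{\mathrm{bl}}(B)$ always lies in the blanket of $B$ in $\mathcal G_{\rm an}$. At most $b+1$ vertices therefore ever belong to $\partial(B)$, so $c\le(n+2)(b+1)$. At most $2b$ edges of $\mathcal G_{\rm an}$ have an arrowhead at a given vertex, so $e\le2(n+2)b$. If $n\ge1$, then $h\ge1$, and Lemma 1 gives $T=O(nbh\log(N+2))$. The bound follows from (3) and $I\le T$.

The work between questions consists of set operations and computing connected components on at most $N+2$ vertices. There are at most $13(N+1)^2$ questions, so the running time is polynomial in $N$.

**Statement 4.** Each member of a minimal reply is interior to a confounding arc between $A$ and $B$, and is thus an ancestor of one of them. In step 2, both $A$ and $B$ belong to $\mathcal G_{\rm an}$. Hence so does every member of $W$. ∎

Once $H$ is known, the user is no longer needed. Its minimal separators can be listed without repetition and with polynomial delay (Takata, 2010). For nonnegative measurement costs, a minimum vertex cut of $H$ is a cheapest sufficient set among all subsets of $O$, by statements 1 and 2.

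### 5.3. Lower bounds

We prove the lower bound for a more informative user. The set $O$ is disclosed in advance. A *full question* names a pair $A,B$, and the reply is the family of all sets that block every confounding arc between them. One full question supplies a minimal answer to $\mathrm{Ask}(A,B;S,F)$ for all $S$ and $F$. It also supplies every list that the procedure of Guo and Zhao can request for this pair.

**Theorem 2.** *Let $s\ge1$ and $d\ge0$ be integers, let $t=2^d$, and let $0\le\delta<1/2$. There is a graph with*

$$n=2ts+4(t-1),\qquad b=2s+1,\qquad h=d+1\le\log_2 n$$

*that has the following property. If a randomized procedure determines the minimal sufficient adjustment sets of every graph with probability at least $1-\delta$, then on this graph its expected number of full questions is at least*

$$(1-2\delta)\,ts^2\;\ge\;(1-2\delta)\,nb/18.$$

*For $d=0$, the bound is $(1-2\delta)n^2/4$, and it applies even to deciding whether a sufficient set exists.*

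*Proof.* Take two complete binary trees of depth $d$, with edges directed towards their roots $X$ and $Y$. Call their leaves $x_1,\dots,x_t$ and $y_1,\dots,y_t$. When $d=0$, these are $x_1=X$ and $y_1=Y$. For each $j$, add new disjoint sets $L_j$ and $R_j$ of size $s$, with edges

$$x_j\leftrightarrow l\to y_j\quad(l\in L_j),\qquad y_j\leftrightarrow r\to x_j\quad(r\in R_j).$$

This is $\mathcal G$, and all its covariates are eligible. Its parameters are as stated. Since $n\le6ts$ and $b\le3s$, we have $nb\le18ts^2$.

Let $S_0$ be the union of all the $L_j$ and $R_j$. In the augmented graph, $S_0$ separates the two trees, and each of its members is adjacent to a leaf of each tree. So $S_0$ is minimal sufficient.

Fix $j$, $l\in L_j$ and $r\in R_j$, and let $\mathcal G'$ be $\mathcal G$ with the edge $l\leftrightarrow r$ added. In $\mathcal G'$, the vertices $x_j$ and $y_j$ share a district. Thus $S_0$ is not sufficient there, and when $d=0$ no set is.

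We claim that the two graphs give the same reply for every pair other than $\{l,r\}$. Take a confounding arc of $\mathcal G'$ between such a pair that uses the new edge. At least one of $l$ and $r$ is interior to it; by symmetry, suppose it is $l$. Since $l$ is not a collider and its only child is $y_j$, the arc contains

$$y_j\leftarrow l\leftrightarrow r.$$

Replacing this segment by $y_j\leftrightarrow r$ preserves the marks at both ends. The result is a confounding arc of $\mathcal G$ with the same endpoints and a smaller interior. A set that blocks all arcs between the pair in $\mathcal G$ therefore does so in $\mathcal G'$. The converse holds because $\mathcal G$ is a subgraph of $\mathcal G'$. This proves the claim.

Run the procedure on both graphs with the same random choices. Unless it asks about $\{l,r\}$ on $\mathcal G$, the two runs have the same output, and at least one of them is wrong. It thus asks about this pair with probability at least $1-2\delta$. Summing over the $ts^2$ pairs completes the proof. ∎

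With minimal answers, the worst-case number of questions is therefore $\Theta(n^2)$. Replacing single answers by complete lists can improve it by at most a constant factor.

### 5.4. Several treatments and outcomes

Now let $\mathbf X$ and $\mathbf Y$ be disjoint vertex sets. Take $\mathcal G_0$ to be a directed acyclic graph, replacing each bidirected edge by an unobserved common parent. A set $S$ of other vertices is *valid* if adjusting for it gives the distribution of $\mathbf Y$ under a joint intervention on $\mathbf X$ in every model compatible with $\mathcal G_0$.

A *proper causal path* is a directed path from $\mathbf X$ to $\mathbf Y$ that meets $\mathbf X$ only at its first vertex. Let $\mathrm{Forb}$ consist of the vertices outside $\mathbf X$ on such paths, together with their descendants. The *proper back-door graph* $\mathcal G^{\rm pbd}$ is obtained by deleting the first edge of every proper causal path. It is known that $S$ is valid if and only if it avoids $\mathrm{Forb}$ and m-separates $\mathbf X$ from $\mathbf Y$ in $\mathcal G^{\rm pbd}$. See van der Zander, Liśkiewicz and Textor (2019, Section 5), who build on Shpitser, VanderWeele and Robins (2010), and also Perković et al. (2018).

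Let $O$ now be the set of observable vertices outside $\mathbf X\cup\mathbf Y\cup\mathrm{Forb}$. It may contain descendants of treatments. Form $\mathcal G^+$ from $\mathcal G^{\rm pbd}$ by adding a common child $X$ of all treatments and a common child $Y$ of all outcomes.

**Corollary 1.** *If the questions refer to $\mathcal G^+$ and $O$, then Theorem 1 holds with "valid" in place of "sufficient". In particular, with minimal answers, at most $13(n+1)^2$ questions determine all minimal valid sets of observable covariates.*

*Proof.* A path between $X$ and $Y$ in $\mathcal G^+$ has the form $X\leftarrow X_i\cdots Y_j\to Y$, where the middle part is a path in $\mathcal G^{\rm pbd}$ from a treatment to an outcome. Every such middle part occurs. The whole path is confounding, and $X_i$ and $Y_j$ are non-colliders outside $O$. Adding $X$ and $Y$ does not change the ancestors of a set $S\subseteq O$. The whole path is therefore open given $S$ exactly when its middle part is.

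It follows that $S$ is sufficient in $\mathcal G^+$ if and only if it is valid. Apply Theorem 1 with $\mathcal G^+$ as the underlying graph. ∎

The questions keep a direct meaning. A question about $X$ and a covariate $B$ asks the user to block, in the proper back-door graph, both the confounding arcs and the directed paths from any treatment to $B$. Only members of $O$ may be used for blocking.

## 6. Example

We modify the butterfly graph used by Guo and Zhao by inserting a mediator $M$. The edges of $\mathcal G$ are

$$X\leftarrow Z_1\to Y,\qquad X\leftarrow Z_2\to Z_1,\qquad Z_1\leftarrow Z_3\to M\to Y.$$

One possible run is as follows.

1. For the pair $(X,Y)$, the user names $Z_1$. With $Z_1$ vetoed, the reply is NONE. FindEdge returns $Z_1\to Y$, so $Z_1$ enters $K$ with anchor $Y$. Inspecting $(Z_1,X)$ reveals $Z_1\to X$.

2. For the pair $(Z_1,Y)$, the user names $Z_3$. Vetoing $Z_3$ brings out $M$, and vetoing both gives NONE. In FindEdge we have $F_0=P=\{Z_3,M\}$ and $Q=\{M\}$, so $M\to Y$ is recorded.

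3. For the pair $(X,M)$, the arc $X\leftarrow Z_1\leftarrow Z_3\to M$ runs through the veto. FindEdge returns $Z_3\to M$.

4. The pair $(Z_1,X)$ brings out $Z_2$ and the edge $Z_2\to X$. The two edges into $Z_1$ are found by inspection or through the pairs $(X,Z_1)$ and $(Y,Z_1)$. All remaining pairs are then cleared.

The blankets with more than one vertex are

$$\{X,Z_1,Z_2\},\quad\{Z_1,Z_2,Z_3\},\quad\{Z_3,M\},\quad\{Y,Z_1,M\}.$$

The minimal separators of $H$ are $\{Z_1,Z_2\}$, $\{Z_1,Z_3\}$ and $\{Z_1,M\}$. By Theorem 1, these are all the minimal sufficient adjustment sets.

## 7. Discussion

Complete confounder selection does not require the user to enumerate alternatives. It suffices to answer questions of one kind: given $S$, and supposing that the variables in $F$ cannot be measured, what else would block the influence of the common causes of $A$ and $B$? The user is never asked for a causal order among the covariates. The directed edges of the working graph are deduced from answers about confounding.

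Two quantitative gaps remain. The worst-case bounds have the same order but different constants. For sparse graphs they differ by a factor of order $h\log n$, and we do not know whether the dependence on depth can be removed.

Like the theorem of Guo and Zhao, our results assume correct answers. The graphs in Theorem 2 show a limit to relaxing this assumption: whether adjustment is possible can depend on the user's belief about a single pair, which no question about another pair can check. We have also counted all questions equally, although a long veto may be harder to reason about than a short one. It would be useful to know what can be achieved with vetoes of bounded size.

## References

Bello, K. and Honorio, J. (2018). Computationally and statistically efficient learning of causal Bayes nets using path queries. *Advances in Neural Information Processing Systems* 31.

Franquesa Monés, M., Zhang, J. and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

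Guo, F. R. and Zhao, Q. (2026). Confounder selection via iterative graph expansion. *Annals of Statistics*. arXiv:2309.06053.

Junker, U. (2004). QuickXplain: Preferred explanations and relaxations for over-constrained problems. *Proceedings of AAAI*.

Liu, Z., Li, Z., Xie, F., Zeng, Y., Zhang, H. and Zhang, K. (2026). Local covariate selection for average causal effect estimation without pretreatment and causal sufficiency assumptions. arXiv:2605.21548.

Margaritis, D. and Thrun, S. (1999). Bayesian network induction via local neighborhoods. *Advances in Neural Information Processing Systems* 12.

Pearl, J. (1993). Comment: Graphical models, causality and intervention. *Statistical Science* 8, 266–269.

Perković, E., Textor, J., Kalisch, M. and Maathuis, M. H. (2018). Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *Journal of Machine Learning Research* 18.

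Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30, 145–157.

Shpitser, I., VanderWeele, T. and Robins, J. M. (2010). On the validity of covariate adjustment for estimating causal effects. *Proceedings of UAI*.

Takata, K. (2010). Space-optimal, backtracking algorithms to list the minimal vertex separators of a graph. *Discrete Applied Mathematics* 158, 1660–1667.

Teh, K. Z., Sadeghi, K. and Soo, T. (2026). Interpretable causal graphical models for equilibrium systems with confounding. arXiv:2603.24859.

Textor, J. and Liśkiewicz, M. (2011). Adjustment criteria in causal diagrams: An algorithmic perspective. *Proceedings of UAI*.

Tian, J., Paz, A. and Pearl, J. (1998). Finding minimal d-separators. Technical Report R-254, UCLA.

van der Zander, B., Liśkiewicz, M. and Textor, J. (2019). Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence* 270, 1–40.

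VanderWeele, T. J. and Shpitser, I. (2011). A new criterion for confounder selection. *Biometrics* 67, 1406–1413.

## Appendix: Proofs

### A.1. Proof of Proposition 1

Let all covariates be eligible, and take the edges

$$X\leftarrow Z\leftrightarrow Y,\qquad X\leftarrow M\to Z,\qquad M\leftarrow u_i\leftarrow v_i\leftarrow w_i\to Y\quad(1\le i\le t).$$

A sufficient set must contain $Z$ to block $X\leftarrow Z\leftrightarrow Y$. It must then contain $M$ to block $X\leftarrow M\to Z\leftrightarrow Y$. Conversely, $\{Z,M\}$ blocks every path from $X$ to $Y$ at its second vertex. So $\{Z,M\}$ is the only minimal sufficient set.

The confounding arcs between $X$ and $Y$ have interiors $\{Z\}$, $\{M,u_i,v_i,w_i\}$ and $\{Z,M,u_i,v_i,w_i\}$. The minimal primary sets are therefore $\{Z,M\}$ and the $3^t$ sets made up of $Z$ and one vertex from each triple $\{u_i,v_i,w_i\}$.

After its first question, the algorithm of Guo and Zhao queues a working graph for each of these sets. In each, no edge has been declared irremovable, and $X$ and $Y$ are connected by uncertain edges through $Z$. Neither of its stopping tests applies, so each of these graphs leads to another question. ∎

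### A.2. Proof of Proposition 2

For statement 1, start with $K=\{X,Y\}$. As long as some unordered pair $A,B\in K$ has not been asked about, pose

$$\mathrm{Ask}(A,B;K\setminus\{A,B,X,Y\},\emptyset)$$

and add any set returned to $K$. Minimal answers keep $K$ inside $\mathcal G_{\rm an}$, so there are at most $\binom{n+2}{2}$ questions.

By (1), the reply is NONE exactly when $A\leftrightarrow B$ is in $\mathcal G$. After any other reply, $K\setminus\{A,B\}$ blocks all confounding arcs between $A$ and $B$. At termination, the bidirected edges of $\mathcal G(K)$ are thus exactly the pairs that received NONE.

Suppose that these edges connect $X$ and $Y$. Then the two vertices share a district of $\mathcal G_{\rm an}$, and no set is sufficient by (F2). Otherwise they lie in different districts of $\mathcal G(K)$. Having no children, they share no blanket. By (F1) and (F2), the set $K\setminus\{X,Y\}$ is then sufficient; this is the district criterion of Guo and Zhao.

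For statement 2, compare the graphs

$$X\leftarrow Z\to Y\qquad\text{and}\qquad X\leftarrow M\leftarrow Z\to Y.$$

Let the user reply $\{Z\}$ to $\mathrm{Ask}(X,Y;\emptyset,\emptyset)$, and reply $\emptyset$ to every other question on $\{X,Y,Z\}$ with an empty veto. These replies are correct and minimal in both graphs, and they never name $M$. No procedure can tell the graphs apart, yet $\{M\}$ is a minimal sufficient adjustment set only in the second. ∎
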